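# Banach Space Transforms of Barcodes and the Loss of Resolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Limit theorems for random barcodes are stated for transforms with values in a Banach space of type 2. We ask whether such a space can represent the bottleneck distance more faithfully than a Hilbert space. The known obstructions would allow barcodes with $N$ bars to embed into $L_p$ with distortion of order $N^{1/p}$. We show that the distortion is at least $N^{1/2-o(1)}$ in $L_p$ for $2\le p<\infty$, in every Banach lattice of type 2, and in every uniformly curved space. At a fixed fine resolution, the optimal loss in $L_p$ is $1+\sqrt{N/p}$ up to logarithms, uniformly in $p$. We prove the corresponding result for barcodes of compact subsets of $\mathbb R^d$, and show that a faithful transform needs exponentially many coordinates, whatever the norm. The lower bounds come from a torus of large dimension inside barcode space.

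**Contents.** 1. Introduction · 2. From barcodes to Banach spaces · 3. A torus of barcodes · 4. Lower bounds for Lipschitz transforms · 5. Mapping barcodes to $L_p$ · 6. Barcodes of compact sets · 7. Counting coordinates · 8. Discussion

## 1. Introduction

Persistent homology [ELZ02, ZC05] describes a data set by a barcode, a collection of intervals recording the scales at which its topological features exist. The description is stable for the bottleneck distance $d_\infty$ [CEH07]. Barcodes cannot be added or averaged, however, so statistical work usually begins by sending them to a vector space.

Kališnik, Lehn and Limic [KLL19], following Bubenik [Bub15], set up a general framework for this step. They assign to a compact set $K$ a barcode $\beta_k(K)$ in the completed barcode space $\hat{\mathcal B}_\infty$, and apply a Lipschitz map
$$T:\hat{\mathcal B}_\infty\to V$$
to a Banach space. Their central limit theorem allows any separable $V$ of type 2, for instance $L_p$ with $2\le p<\infty$. The example they give for it takes values in $\ell_2$. This suggests a question.

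<p align="center"><em>Does the freedom to choose a Banach space buy a more faithful transform?</em></p>

To measure faithfulness, fix a family $\mathcal F$ of barcodes and a resolution $\delta$. The *loss* $D(\mathcal F,\delta;V)$ is the infimum of all $D\ge1$ for which some 1-Lipschitz map $T:\hat{\mathcal B}_\infty\to V$ satisfies
$$\|T(a)-T(b)\|\ge\delta/D\qquad\text{for all } a,b\in\mathcal F \text{ with } d_\infty(a,b)\ge\delta .$$

There is good reason to expect a positive answer. If $N$ well separated bars move independently, they trace out a cube in $\ell_\infty^{2N}$. This cube forces a loss of order $\sqrt N$ in Hilbert space, but it embeds into $\ell_p$ with distortion $(2N)^{1/p}$. In degree zero a large $p$ does remove almost all of the loss (Example 6.4).

In general the answer is negative for all the usual spaces of type 2. We express this through a number $\kappa(V)\in[1,\infty]$, defined in Section 2 from Pisier's modulus of uniform curvature. It is finite for every Banach lattice of type 2, and
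$$\kappa(L_p)\le3p\quad(2\le p<\infty),\qquad \kappa(V)\le\log\big(8\sqrt{\dim V}\big).$$
Let $\mathcal B_N[0,1]$ be the set of barcodes with at most $N$ bars, all contained in $[0,1]$.

**Theorems 4.1 and 5.1.** *Put $\nu=\min(N,\delta^{-2})$. For every Banach space $V$ and every $2\le p<\infty$,*
$$D(\mathcal B_N[0,1],\delta;V)\ge\frac{c}{\log^2\nu}\sqrt{\frac{\nu}{\kappa(V)}},\qquad D(\mathcal B_N[0,1],\delta;L_p)\le C\log^2N\,\Big(1+\sqrt{\frac\nu p}\Big).$$

Up to logarithms, passing from $L_2$ to $L_p$ therefore gains only a factor $\sqrt p$. The exponent of $\nu$ does not change.

The same happens for barcodes of geometric origin. Let $\mathcal K_k$ be the set of all $\beta_k(K)$ with $K$ a nonempty compact subset of the closed unit ball of $\mathbb R^d$.

**Theorem 6.1.** *For $1\le k\le d-1$, both estimates hold for $\mathcal K_k$ with $\nu=\delta^{-2d/(d+2)}$, up to powers of $\log(1/\delta)$.*

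Since $\kappa(V)$ grows at most logarithmically with the dimension, we also learn how many coordinates a faithful transform needs.

**Corollary 7.1.** *For either family, let $m$ be the least dimension of a normed space in which the loss is at most $2$. Then $\log (2m)$ equals $\nu$ up to logarithmic factors.*

Often one simply lists $m$ stable statistics, such as the tropical coordinates of [Kal19], and asks whether one of them notices a difference. For this situation there is a stronger bound.

**Theorem 7.2.** *Let $N\ge\delta^{-3}$. Given $m$ real 1-Lipschitz functions on $\mathcal B_N[0,1]$, there are two barcodes at distance at least $\delta$ on which each function takes values differing by at most $C\delta^3\log(2m)$. For $m\ge N^C$ the resulting bound on the loss is optimal up to a factor $C\log N$.*

### Related work

Carrière and Bauer [CB19] showed that barcodes with a bounded number of bars have no bi-Lipschitz embedding into a finite dimensional space. That obstruction uses arbitrarily short bars and disappears at a fixed resolution. Bubenik and Wagner [BW20] and Mitra and Virk [MV21] ruled out coarse embeddings of the whole barcode space into Hilbert space; see also [MMV26]. These arguments place finite metric spaces inside the cubes described above, so for $N$ bars they cannot give more than $(2N)^{1/p}$ in $L_p$. We know of no earlier lower bound beyond that order. For $p=2$ the cubes already give $\sqrt N$, and Theorem 4.1 adds nothing to this classical case.

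In the positive direction, Bate and Garcia Pulido [BGP24] constructed bi-Lipschitz Hilbert embeddings for each $N$. Mitra and Virk [MV24] gave explicit Hilbert space valued maps whose guaranteed loss is exponential in $N$, and guarantees of this kind are used for inference in [BMMV26]. Bubenik [Bub26] obtains injective Lipschitz maps into $L_p$ for Wasserstein distances.

Several of our tools come from metric geometry. Flat tori were used as obstructions by Khot and Naor [KN06]. Our torus satisfies a relative Poincaré inequality, in the spirit of [AT15]. The transfer of spectral estimates to uniformly curved spaces is due to V. Lafforgue and Pisier [Pis10], and dimension bounds from spectral gaps are due to Matoušek [Mat97] and Naor [Nao17]. Gaussian densities serve as embeddings in [HR13]. The main new ingredients here are the realization of the torus by few bars and the random field of Section 5.

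### Outline of the article

Section 2 collects definitions. Section 3 constructs the torus, and Section 4 derives the lower bound from it. Section 5 proves the upper bound and is independent of Sections 3 and 4. Section 6 treats compact sets and Section 7 finite dimensional targets. Section 8 describes what remains open.

### Notation and Conventions

Throughout, $N\ge2$ and $0<\delta\le1/2$. The letters $c,C$ denote positive constants which may change from line to line. They are absolute, except in statements about compact subsets of $\mathbb R^d$, where they may depend on $d$. Banach spaces are real and $L_p=L_p[0,1]$. Barcodes of sets are taken in reduced homology over a field. We write $\{u\}=u-\lfloor u\rfloor$ for the fractional part.

## 2. From barcodes to Banach spaces

### 2.1. Barcode space

We identify a bar $[s,t)$, where $0\le s<t<\infty$, with the point $(s,t)$. Distances in this plane are taken in the maximum norm. Let $\mathcal B$ be the set of finite multisets of bars.

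In a partial matching of two barcodes, a matched pair costs the distance between its members, and an unmatched bar costs half its length. The bottleneck distance is the infimum, over all matchings, of the largest cost. Moving the bars linearly along an optimal matching, with unmatched bars going to or coming from the diagonal, gives a geodesic in $\mathcal B$.

The completion $\hat{\mathcal B}_\infty$ consists of the multisets having finitely many bars longer than any given positive number [BGMP14]. For compact $K\subset\mathbb R^d$, the barcode $\beta_k(K)$ is that of the filtration by closed $u$-neighborhoods $K_u$. It depends on $K$ in a 1-Lipschitz way for the Hausdorff distance, so it is a limit of barcodes of finite subsets [KLL19, Section 2.4].

### 2.2. Curvature of a Banach space

Let $\mu$ be a probability measure. Call an operator $A$ on $L_2(\mu)$ *fully contractive* if it has norm at most 1 on both $L_1(\mu)$ and $L_\infty(\mu)$. Such an operator also acts with norm at most 1 on $L_2(\mu;V)$ for every Banach space $V$, see [Pis10].

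**Definition 2.1.** Let $\kappa(V)$ be the infimum of all $\kappa\ge1$ with the following property: every fully contractive operator of norm at most $\exp(-\kappa)$ on a space $L_2(\mu)$ has norm at most $1/8$ on $L_2(\mu;V)$.

Pisier calls $V$ *uniformly curved* if such a $\kappa$ exists with any positive number in place of $1/8$. In particular $\kappa(V)$ is then finite.

**Example 2.2.**

1. Let $\dim V=m$. By John's theorem, the norm of $A$ on $L_2(\mu;V)$ is at most $\sqrt m$ times its norm on $L_2(\mu)$. Hence $\kappa(V)\le\log(8\sqrt m)$.
2. Let $2\le p<\infty$. Complex interpolation between $L_2(\mu;L_2)$ and $L_2(\mu;L_{2p})$ bounds the norm on $L_2(\mu;L_p)$ by $\exp(-\kappa/(p-1))$. Hence $\kappa(L_p)\le3p$. The same holds for $\ell_p$ and for the Schatten class $S_p$.
3. A Banach lattice of type 2 is superreflexive, and superreflexive lattices are uniformly curved [Pis79, Pis10].

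## 3. A torus of barcodes

Let $n\ge8$ be a power of two, and put
$$H=\Big\{x\in\mathbb R^n:\sum_i x_i=0\Big\},\qquad \mathbb T=H/(H\cap\mathbb Z^n).$$
Let $w_i\in H$ have $i$-th coordinate $1-1/n$ and all other coordinates $-1/n$. The vectors $w_1,\dots,w_n$ are almost orthogonal, yet they all define the same element $w\in\mathbb T$. Note that $nw=0$.

A *dyadic block* is a set $\{(l-1)2^j+1,\dots,l2^j\}\subset\{1,\dots,n\}$. For $\gamma\in\{\frac12,1\}$ and $v\in H$ we set
$$\|v\|_{(\gamma)}=\max_{I\text{ dyadic}}\ |I|^{-\gamma}\Big|\sum_{i\in I}v_i\Big| .$$
Thus $\|v\|_{(1)}$ is the maximum norm.

**Proposition 3.1.** *Let $\gamma\in\{\frac12,1\}$ and $r=24\delta\sqrt n$. There is a map $b:\mathbb T\to\mathcal B$ with the following properties.*

1. *The bars of $b(x)$ lie in the square $[r,2r]\times[4r,5r]$. Their number is at most $Cn\log n$ if $\gamma=\frac12$, and at most $Cn^{3/2}$ if $\gamma=1$.*
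2. *For $v\in H$, some bijection between $b(x)$ and $b(x+v)$ moves no bar by more than $4\delta\|v\|_{(\gamma)}$.*
3. *For every $x$ we have $d_\infty(b(x),b(x+w))\ge\delta$.*

Think of the bars as beads in two reservoirs joined by $n$ channels, with $x_i$ the amount that has flowed through channel $i$. Adding $w_i$ pushes one bead through that channel and draws every channel back by $1/n$. The channels then look almost as before, but one bead has changed sides, and the result does not reveal which channel it took.

We first fit the reservoirs into a small square, by a recursion similar to the H-tree layout [Lei80].

**Lemma 3.2.** *There is a directed subgraph $G$ of the unit grid in $[0,6\sqrt n]^2$ which is a union of directed paths $\pi_1,\dots,\pi_n$ from a common source to a common sink, and has the following properties.*

1. *For each edge $e$, the set $I(e)=\{i:e\in\pi_i\}$ is a dyadic block. At most $Cn2^{-j/2}$ edges have $|I(e)|=2^j$.*
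2. *The vertices split into two sets $G^-$ and $G^+$ which are joined by exactly $n$ edges $e_1,\dots,e_n$. These edges, the channels, point from $G^-$ to $G^+$, and $I(e_i)=\{i\}$.*

*Proof.* We construct $G_j\subset[0,\ell_j]\times[0,h_j]$ with $2^j$ channels, source $(0,0)$ and sink $(\ell_j,h_j)$. The graph $G_0$ is a single channel from $(0,0)$ to $(1,0)$.

Given $G_j$, take its translates by $(0,1)$ and by $(\ell_j+1,1)$, which are disjoint. Number the channels of the first copy before those of the second. Join the new source $(0,0)$ to the two old sources by the paths
$$(0,0)\to(0,1),\qquad (0,0)\to(\ell_j+1,0)\to(\ell_j+1,1).$$
Join the two old sinks to the new sink by the paths
$$(\ell_j,h_j+1)\to(\ell_j,h_j+2)\to(2\ell_j+1,h_j+2),\qquad (2\ell_j+1,h_j+1)\to(2\ell_j+1,h_j+2).$$
The new bottom row belongs to $G^-$ and the new top row to $G^+$. Exchanging the two coordinates gives $G_{j+1}$.

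We have $(\ell_{j+1},h_{j+1})=(h_j+2,2\ell_j+1)$. So $\ell_j+3$ and $h_j+5$ double every two steps, and $\ell_j,h_j\le6\cdot2^{j/2}$. The step adds $2(\ell_j+3)$ edges, each serving the $2^j$ channels of one copy. It occurs $n2^{-j-1}$ times in $G=G_{\log_2n}$, which gives the count in (1). ∎

*Proof of Proposition 3.1.* For $x\in H$ put $\theta_e(x)=\sum_{i\in I(e)}x_i$. This flow is conserved at every vertex, including the source and the sink because $\sum x_i=0$. Let $q_e=\lceil|I(e)|^\gamma\rceil$, and parametrize each edge by $[0,1]$ from tail to head.

We define a multiset $\Gamma(x)$ in $G$. On the edge $e$ place one point at each of the positions
$$\frac{l+\{\theta_e(x)\}}{q_e},\qquad l=0,\dots,q_e-1 .$$
At each vertex $z$ place in addition
$$4+\sum_{e\text{ into }z}\lfloor\theta_e(x)\rfloor-\sum_{e\text{ out of }z}\lfloor\theta_e(x)\rfloor\ =\ 4-\sum_{e\text{ into }z}\{\theta_e(x)\}+\sum_{e\text{ out of }z}\{\theta_e(x)\}\tag{3.1}$$
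points. The left side is an integer. The right side shows that it is nonnegative and that $\Gamma(x)$ depends only on the class of $x$ in $\mathbb T$. The total number of points is $\sum_eq_e$ plus four times the number of vertices. By Lemma 3.2 this is at most $Cn\sum_{2^j\le n}2^{(\gamma-1/2)j}$, as required in (1).

Let $x$ move with velocity $v$. While $\theta_e$ stays between two integers, the points on $e$ move with speed $|\theta_e(v)|/q_e\le\|v\|_{(\gamma)}$. When $\theta_e$ increases to an integer, the positions on $e$ change from $1/q_e,\dots,1$ to $0,\dots,(q_e-1)/q_e$. At the same moment (3.1) adds a point at the head and removes one at the tail, so the multiset does not jump. Hence some bijection between $\Gamma(x)$ and $\Gamma(x+v)$ moves no point by more than $\|v\|_{(\gamma)}$.

Next we compare $\Gamma(x)$ and $\Gamma(x+w_1)$. Choose $y_i\in\{\frac14,\frac34\}$ with $\operatorname{dist}(x_i-y_i,\mathbb Z)\ge\frac14$, and cut channel $i$ at position $y_i$. A channel has $q_e=1$. Summing (3.1) over $G^+$, we find that the number of points of $\Gamma(x)$ on the side of $G^+$ is a constant plus
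$$\sum_i\Big(\lfloor x_i\rfloor+\mathbf 1_{\{x_i\}>y_i}\Big)=\sum_i\lceil x_i-y_i\rceil .$$
Since $1/n<1/4$, replacing $x$ by $x+w_1$, with the same cuts, increases this number by exactly one. Every bijection therefore pairs some $z\in\Gamma(x)$ with a point $z'$ on the other side.

Suppose that $z$ and $z'$ are at distance less than $1/4$. Disjoint grid edges are at distance at least 1, so the two points lie on equal or adjacent edges of $G$. The path between them in these edges is monotone in both coordinates and contains a cut point. Thus $z$ is at distance less than $1/4$ from the cut point of some channel $i$. It must then be the point at position $\{x_i\}$ in that channel, which contradicts the choice of $y_i$.

Finally, scale $\Gamma(x)$ by $4\delta$ and translate it by $(r,4r)$ to obtain $b(x)$. Leaving a bar unmatched costs at least $r\ge\delta$, so (3) follows. ∎

## 4. Lower bounds for Lipschitz transforms

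**Theorem 4.1.** *Let $V$ be a Banach space and $\nu=\min(N,\delta^{-2})$. Then*
$$D(\mathcal B_N[0,1],\delta;V)\ge\frac{c}{\log^2\nu}\sqrt{\frac\nu{\kappa(V)}} .$$

We deduce this from an inequality on the torus. Write $\tau f(x)=f(x+w)$, and let $\|\cdot\|_2$ be the norm of $L_2(\mathbb T;V)$ for the Haar probability measure.

**Lemma 4.2.** *Suppose that $f:\mathbb T\to V$ satisfies $\|f(x+v)-f(x)\|\le\|v\|_{(1/2)}$ for all $x\in\mathbb T$ and $v\in H$. Then*
$$\|\tau f-f\|_2\le C\sqrt{\kappa(V)/n}\ \log^{3/2}n .$$

*Proof.* We may assume that $\kappa=\kappa(V)$ is finite. Let $g$ be a standard Gaussian vector in $H$, and put $S_tf(x)=\mathbb E f(x+tg)$. The norm $\|g\|_{(1/2)}$ is the largest modulus among fewer than $2n$ centered Gaussian variables of variance at most 1. Hence
$$\|f-S_tf\|_2\le Ct\sqrt{\log n}.\tag{4.1}$$

Consider a character $\exp(2\pi\mathrm i\langle\xi,x\rangle)$ of $\mathbb T$, with $\xi\in H$. The operator $S_t$ multiplies it by $\exp(-2\pi^2t^2|\xi|^2)$. The operator $\tau$ multiplies it by $\exp(2\pi\mathrm i\sigma)$ for some $\sigma\in\frac1n\mathbb Z\cap(-\frac12,\frac12]$. Every $w_i$ represents $w$, so $\xi_i=\langle\xi,w_i\rangle\equiv\sigma \pmod 1$ for every $i$. This gives the key estimate
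$$|\xi|^2\ge n\sigma^2 .\tag{4.2}$$

We decompose $f$ according to the size of $\sigma$. For $0<u\le\frac12$ let
$$F_u=\sum_{j\in\mathbb Z}u\Big(\frac{\sin\pi uj}{\pi uj}\Big)^2\tau^j .$$
Its multiplier is $(1-|\sigma|/u)_+$, and it is an average of translations. The function $(\sin y/y)^2$ has bounded variation, so $(\tau-1)F_u$ has norm at most $Cu$ on $L_2(\mathbb T;V)$. For $u\le\frac14$ put $R_u=2F_{2u}-F_u$. The multiplier of $R_u$ lies in $[0,1]$, equals 1 for $|\sigma|\le u$, and vanishes for $|\sigma|\ge2u$. All these operators are convolutions, so identities between their multipliers hold for $V$-valued functions too.

Set $f_u=(1-R_u)f$ and $t=u^{-1}\sqrt{\kappa/n}$. The operator $A=\frac14S_t(1-R_{u/2})$ is fully contractive. By (4.2) its norm on $L_2(\mathbb T)$ is at most $\exp(-\pi^2\kappa/2)$, so its norm on $L_2(\mathbb T;V)$ is at most $\frac18$. Since $R_{u/2}f_u=0$, we have $S_tf_u=4Af_u$, and therefore $\|S_tf_u\|_2\le\frac12\|f_u\|_2$. With (4.1) we obtain
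$$\|f_u\|_2\le2\|f_u-S_tf_u\|_2\le8\|f-S_tf\|_2\le\frac Cu\sqrt{\frac{\kappa\log n}n}.\tag{4.3}$$

Now write
$$f=f_{1/8}+\sum_u(f_{u/2}-f_u)+R_{1/(2n)}f,$$
where $u$ runs through $\frac18,\frac1{16},\dots,\frac1n$. The last term involves only $\sigma=0$ and is annihilated by $\tau-1$. The term $f_{u/2}-f_u$ is fixed by $R_{2u}$, so applying $\tau-1$ multiplies its norm by at most $Cu$. By (4.3), each of these terms, and also $f_{1/8}$, contributes at most $C\sqrt{\kappa\log n/n}$ to $\|\tau f-f\|_2$. There are at most $\log_2n$ terms. ∎

*Proof of Theorem 4.1.* Let $n$ be the largest power of two below $c_0\nu/\log\nu$, where $c_0$ is a small constant. We may assume $n\ge8$. Otherwise $\nu$ is bounded, and the claim holds because the loss is at least 1.

For small $c_0$, Proposition 3.1 with $\gamma=\frac12$ gives barcodes $b(x)\in\mathcal B_N[0,1]$. Suppose $T$ achieves loss $D$. Then $f(x)=T(b(x))/(4\delta)$ satisfies the hypothesis of Lemma 4.2, and $\|f(x+w)-f(x)\|\ge1/(4D)$ for every $x$. Hence $D\ge c\sqrt{n/\kappa(V)}\,\log^{-3/2}n$, which gives the claim. ∎

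**Remark 4.3.** This proof, like all our lower bounds, uses $T$ only on the family in question. Taking $\delta\le N^{-1/2}$, we see that every bi-Lipschitz embedding of $\mathcal B_N[0,1]$ into $V$ has distortion at least $c\sqrt{N/\kappa(V)}\,/\log^2N$.

## 5. Mapping barcodes to $L_p$

We now show that Theorem 4.1 has the right dependence on both $\nu$ and $\kappa$.

**Theorem 5.1.** *Let $2\le p<\infty$ and $\nu=\min(N,\delta^{-2})$. Then*
$$D(\mathcal B_N[0,1],\delta;L_p)\le C\log^2N\,\big(1+\sqrt{\nu/p}\big).$$

With compact sets in mind, we prove a more general statement.

**Definition 5.2.** A family $\mathcal F$ of barcodes with bars in $[0,1]$ is *$(\nu,N)$-sparse at resolution $\delta$* if each member has at most $N$ bars longer than $\delta/100$, and these can be covered by $\nu$ axis-parallel squares of side $\delta$. The squares may depend on the member.

The family $\mathcal B_N[0,1]$ is $(4\min(N,\delta^{-2}),N)$-sparse, so the theorem follows from the next result.

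**Proposition 5.3.** *If $\mathcal F$ is $(\nu,N)$-sparse at resolution $\delta$ and $2\le p<\infty$, then $D(\mathcal F,\delta;L_p)\le C\log^2N\,(1+\sqrt{\nu/p})$.*

The idea is to sum a random function over the bars, and to make that function nearly constant where the bars are crowded.

**Setup 5.4.** Let $L=\lceil4\log_2N\rceil$. Rescaling does not change the loss, so we rescale until $\delta=100L$. The bars of $\mathcal F$ then lie in some interval $[0,R]$.

Triangulate the plane by cutting each unit square along a diagonal. Let $\Phi$ be the space of continuous functions that are affine on each triangle and vanish at every vertex $(s,t)$ which lies outside $[-4L,R+4L]^2$ or has $t-s\le20L$. Let $E$ be the finite set of edges on which some element of $\Phi$ is nonzero. Orient these edges and write $\nabla_e\phi$ for the increment of $\phi$ along $e$. The increments determine $\phi$.

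For a finite barcode $a$ and $e\in E$ define
$$\langle\phi,a\rangle=\sum_{z\in a}\phi(z),\qquad c_e(a)=N2^{-L}+\sum_{z\in a}\big(2^{-|z-e|}-2^{-L}\big)_+,$$
where $|z-e|$ is the distance from $z$ to the midpoint of $e$.

Let $\mathcal U$ be the set of finite barcodes at distance less than $2L$ from $\mathcal F$. A member $a$ of $\mathcal U$ has at most $N$ bars longer than $5L$, and they lie in $\nu$ squares of side $104L$. No other bar satisfies $|z-e|\le L$ for an edge $e\in E$. Let $S(a)$ be the set of $e\in E$ with $|z-e|\le L$ for some $z\in a$. It follows that
$$|S(a)|\le C\nu L^2,\qquad c_e(a)\ge\sum_{z\in a,\ |z-e|\le L}2^{-|z-e|}\qquad(a\in\mathcal U).\tag{5.1}$$

Let $\omega=(\omega_e)_{e\in E}$ be independent random variables with $\omega_e-1$ standard exponential, and let $\mathbb P$ be their joint law. For fixed $\omega$, let $\rho_a(\omega,\cdot)$ be the Gaussian probability density on $\Phi$ proportional to $\exp(-Q_a/2)$, where
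$$Q_a(\phi)=\sum_{e\in E}\frac{c_e(a)^2(\nabla_e\phi)^2}{\omega_e}.$$
Under this density a linear form $\lambda$ has variance $\sup_{\phi\ne0}\lambda(\phi)^2/Q_a(\phi)$. Finally put
$$\Psi(a)=\rho_a^{1/p}\exp\big(\mathrm i\langle\phi,a\rangle/p\big).$$
This is a unit vector in the complex space $L_p(\mathbb P\otimes d\phi)$, which embeds real-linearly into $L_p$ with distortion at most $\sqrt2$.

**Lemma 5.5.** *Along a geodesic as in Section 2.1 which stays in $\mathcal U$, the map $\Psi$ is $CL(1+\sqrt{\nu/p})$-Lipschitz.*

*Proof.* Parametrize the geodesic by length, so that all bars have speed at most 1. A dot denotes the derivative, which exists outside a finite set of times. Write $S=S(a)$. By (5.1) we have $|\dot c_e|\le c_e$, and $\dot c_e=0$ for $e\notin S$. On a triangle, the gradient of $\phi$ consists of its increments along the two legs. So (5.1) also gives
$$\tfrac{d}{du}\langle\phi,a\rangle=\sum_{e\in S}\alpha_e\nabla_e\phi\qquad\text{with }|\alpha_e|\le2c_e .$$
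Writing $\|\cdot\|_{a}$ for the $L_p$ norm under the probability measure $\rho_a\,d\mathbb P\,d\phi$, we have
$$\|\dot\Psi\|_p\le\frac1p\,\big\|\dot\rho_a/\rho_a\big\|_a+\frac1p\,\Big\|\sum_{e\in S}\alpha_e\nabla_e\phi\Big\|_a .$$

Fix $\omega$. Then $\dot\rho_a/\rho_a$ is the quadratic form $-\dot Q_a/2$ minus its mean. This form has rank at most $|S|$ and modulus at most $Q_a$. Hence $\dot\rho_a/\rho_a$ is distributed as $\sum_{j\le|S|}\lambda_j(g_j^2-1)$, with independent standard Gaussians $g_j$ and $|\lambda_j|\le1$. By Bernstein's inequality its $L_p$ norm is at most $C(\sqrt{p|S|}+p)$.

For fixed $\omega$, the sum $\sum\alpha_e\nabla_e\phi$ is a centered Gaussian. By Cauchy–Schwarz its variance is at most $4\sum_{e\in S}\omega_e$. This bound has $L_{p/2}(\mathbb P)$ norm at most $C(|S|+p)$, so $\|\sum\alpha_e\nabla_e\phi\|_a\le C\sqrt{p(|S|+p)}$.

Together these give $\|\dot\Psi\|_p\le C(1+\sqrt{|S|/p})$. We conclude by (5.1) and Minkowski's integral inequality. ∎

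**Lemma 5.6.** *If $a,b\in\mathcal U$ have their bars in $[0,R]$ and $d_\infty(a,b)>90L$, then $\|\Psi(a)-\Psi(b)\|_p\ge c$.*

*Proof.* Join a bar of $a$ to a bar of $b$ when their distance is at most $90L$. No matching in this bipartite graph covers all bars longer than $180L$. By the Mendelsohn–Dulmage theorem [MD58], if one matching covers a given set on one side and another covers a given set on the other side, then a single matching covers both sets. After possibly exchanging $a$ and $b$, Hall's theorem therefore yields a multiset $A\subset a$ of bars longer than $180L$ with fewer than $|A|$ neighbors in $b$.

Let $\varrho$ be the distance to $A$, and put
$$F(u)=1+\#\{z\in a\setminus A:\varrho(z)\le u\}.$$
For $u\le40L$ the bars counted are longer than $5L$, so $1\le F(u)\le N$. Choose $u\in[2L,40L]$ maximizing $2^{-u/2}F(u)$. Then $u\le2L+2\log_2N\le3L$, and
$$F(u+j)\le2^{j/2}F(u)\qquad(0\le j\le37L).\tag{5.2}$$

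Let $\phi_0\in\Phi$ equal 1 at the vertices with $\varrho\le u+1$, and 0 at the others. It takes values in $[0,1]$, equals 1 on $\{\varrho\le u\}$, and vanishes on $\{\varrho>u+2\}$. Hence
$$\langle\phi_0,a\rangle-\langle\phi_0,b\rangle\ge(|A|+F(u)-1)-(|A|-1)=F(u).\tag{5.3}$$

We next estimate $\sum_ec_e(a)|\nabla_e\phi_0|$. At most $CNL^2$ edges contribute, and their midpoints satisfy $u\le\varrho\le u+2$. The constant terms of the $c_e$ contribute at most $CN^2L^22^{-L}\le C$. The bars of $A$ contribute nothing, nor do bars with $\varrho>u+2+L$. Every other bar contributes at most $C$, and at most $C(1+j)2^{-j}$ if $\varrho>u+2+j$. By (5.2),
$$\sum_ec_e(a)|\nabla_e\phi_0|\le C+C\sum_{j=0}^L(1+j)2^{-j}F(u+3+j)\le C_1F(u).$$

Put $y_e=c_e(a)|\nabla_e\phi_0|/F(u)$, so that $\sum y_e\le C_1$. The event that $\omega_e\ge py_e$ for all $e$ has probability at least $\exp(-C_1p)$. On this event $Q_a(\phi_0)\le C_1F(u)^2/p$. By (5.3), the centered Gaussian variable
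$$X=\big(\langle\phi,a\rangle-\langle\phi,b\rangle\big)/p$$
then has variance at least $1/(C_1p)$ under $\rho_a(\omega,\cdot)$.

Such a variable satisfies $|\sin X|\ge\frac12$ with probability at least $\exp(-Cp)$. Indeed, for variance at most 1 we integrate the density over $[\pi/6,5\pi/6]$, and for larger variance the probability is bounded below by a constant. Since $|\Psi(a)-\Psi(b)|\ge\rho_a^{1/p}|\sin X|$ pointwise, we obtain $\|\Psi(a)-\Psi(b)\|_p\ge\frac12\exp(-C_1-C)$. ∎

*Proof of Proposition 5.3.* For $a\in\mathcal B$ put
$$\chi(a)=\min\big(1,(2-2d_\infty(a,\mathcal F)/L)_+\big),\qquad T(a)=\chi(a)\Psi(a).$$
If $d_\infty(a,b)<L$ and $\chi(a)\neq0$, then the geodesic from $a$ to $b$ stays in $\mathcal U$ and Lemma 5.5 applies. If $d_\infty(a,b)\ge L$, we use $\|T\|_p\le1$. Thus $T$ is $CL(1+\sqrt{\nu/p})$-Lipschitz and extends to $\hat{\mathcal B}_\infty$.

Let $a,b\in\mathcal F$ with $d_\infty(a,b)\ge100L$. Deleting very short bars and applying Lemma 5.6, we find in the limit that $\|T(a)-T(b)\|_p\ge c$. Dividing $T$ by its Lipschitz constant gives loss at most $CL^2(1+\sqrt{\nu/p})$. ∎

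## 6. Barcodes of compact sets

**Theorem 6.1.** *Let $1\le k\le d-1$ and $\nu=\delta^{-2d/(d+2)}$. For every Banach space $V$ and every $2\le p<\infty$,*
$$D(\mathcal K_k,\delta;V)\ge\frac c{\log^2(1/\delta)}\sqrt{\frac\nu{\kappa(V)}},\qquad D(\mathcal K_k,\delta;L_p)\le C\log^3(1/\delta)\Big(1+\sqrt{\frac\nu p}\Big).$$

We need to realize the torus by compact sets, and to check that $\mathcal K_k$ is sparse.

**Lemma 6.2.** *Let $1\le k\le d-1$, and let $b$ consist of $N$ bars in $[r,2r]\times[4r,5r]$, where $Nr^d\le c$. If $k<d-1$, then $b\in\mathcal K_k$. If $k=d-1$, the same holds after adding a bar $[0,t)$ for each bar $[s,t)$ of $b$.*

*Proof.* For a bar $[s,t)$ put $h=\sqrt{t^2-s^2}$ and
$$U=\{(y',y'')\in\mathbb R^{d-k}\times\mathbb R^k:(|y'|-h)^2+|y''|^2<t^2\}.$$
This set lies in a ball of radius $10r$. Let $f$ be the distance to its complement. The slices of $U$ with $y'$ fixed are convex and symmetric, and hence so are those of $\{f>u\}$. So $\{f>u\}$ deformation retracts onto its intersection with $\{y''=0\}$. There we have
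$$f(y',0)=\sqrt{s^2+|y'|^2}\ \text{ for }|y'|\le h,\qquad f(y',0)=(h+t-|y'|)_+\ \text{ for }|y'|\ge h .$$
Thus $\{f>u\}$ is contractible for $0\le u<s$, homotopy equivalent to $S^{d-k-1}$ for $s\le u<t$, and empty for $u\ge t$. Within each range the inclusions are homotopy equivalences.

Since $Nr^d\le c$, we can place translates of these $N$ sets, with disjoint closures, inside the open unit ball. Let $K$ be the closed unit ball with them removed. The complement of $K_u$ in $S^d$ is the disjoint union of an open ball and the sets $\{f>u\}$. The sets $K_u$ are semialgebraic, and Alexander duality identifies $H_k(K_u)$, naturally in $u$, with the direct sum of the groups $H^{d-k-1}(\{f>u\})$. Each summand gives the bar $[s,t)$, and also $[0,t)$ when $k=d-1$. ∎

The next proof combines the counting argument of [CEHM10] with the smoothing that underlies Edelsbrunner's skin surfaces [Ede99].

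**Lemma 6.3.** *Let $k\ge0$ and $0<\eta\le1$. A barcode in $\mathcal K_k$ has at most $C\eta^{-d/2}$ bars $[s,t)$ with $t^2-s^2>\eta$.*

*Proof.* By approximation it suffices to treat a finite set $P$. For a probability vector $\lambda$ on $P$ put $z_\lambda=\sum\lambda_xx$ and $m_\lambda=\sum\lambda_x|x|^2$. For $j=1,2$ let
$$F_j(y,\lambda)=j|y-z_\lambda|^2+m_\lambda-|z_\lambda|^2,\qquad g_j(y)=\min_\lambda F_j(y,\lambda).$$
Both $F_j$ are convex in $\lambda$, and $g_1$ is the squared distance to $P$.

Let $Y\supset P$ be convex, and consider the set of pairs $(y,\lambda)$ with $y\in Y$ and $F_j<u$. Its projection onto $\{y\in Y:g_j<u\}$ has convex fibers and local sections with constant $\lambda$. A partition of unity gives a global section, so the projection is a homotopy equivalence. Its projection onto $\{\lambda:m_\lambda-|z_\lambda|^2<u\}$ is also a homotopy equivalence, as one sees by moving $y$ straight to $z_\lambda$. This last set depends on neither $j$ nor $Y$, and the projections commute with increasing $u$. Therefore the sublevel sets of $g_2$ on $[-1,1]^d$ have the barcode $\beta_k(P)$ with its endpoints squared.

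The function $g_2-2|y|^2$ is a minimum of affine functions, hence concave. The function $g_2+2|y|^2=\min_\lambda(|2y-z_\lambda|^2+m_\lambda)$ is convex. Consequently, on a simplex of diameter $h$, the function $g_2$ differs from its affine interpolant by at most $2h^2$.

Triangulate the cube with $C\eta^{-d/2}$ simplices of diameter at most $\sqrt\eta/2$. The interpolant has at most $C\eta^{-d/2}$ bars and is within $\eta/2$ of $g_2$. By stability [CEH07], the bars of $g_2$ longer than $\eta$ are matched injectively to these. ∎

*Proof of Theorem 6.1.* For the lower bound, let $n$ be the largest power of two below $c_0\nu/\log(1/\delta)$. As before we may assume $n\ge8$. With $r=24\delta\sqrt n$, the quantity $r^dn\log n$ is as small as we wish when $c_0$ is small. So Lemma 6.2 applies to the barcodes of Proposition 3.1 with $\gamma=\frac12$.

If $k=d-1$, the added bars preserve property (2) of that proposition. They also preserve (3), because they are at distance at least $r$ from all the original bars. The proof of Theorem 4.1 now gives the lower bound.

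For the upper bound, note that all bars lie in $[0,1]$. Since $t^2-s^2\ge(t-s)^2$, Lemma 6.3 shows that at most $C\delta^{-d}$ bars are longer than $\delta/100$. Put $\eta=\delta^{4/(d+2)}$. At most $C\nu$ bars have $t^2-s^2>\eta$. The others lie in the region $t-s\le\eta/t$, which is covered by
$$C\sum_{1\le j\le1/\delta}\Big(1+\frac\eta{j\delta^2}\Big)\le C\nu\log(1/\delta)$$
squares of side $\delta$. Here we used $\eta/\delta^2=\nu\ge1/\delta$. Thus $\mathcal K_k$ is $(C\nu\log(1/\delta),C\delta^{-d})$-sparse, and Proposition 5.3 applies. ∎

**Example 6.4.** The hypothesis $k\ge1$ is essential. In degree zero all bars start at 0, and by Lemma 6.3 at most $m=\lceil C\delta^{-d}\rceil$ of them have length at least $\delta$. The length of the $j$-th longest bar is a 2-Lipschitz function. Matching bars in order of length shows that one of the first $m$ of these functions differs by at least $\delta$ whenever $d_\infty\ge\delta$. Hence $D(\mathcal K_0,\delta;\ell_p^m)\le2m^{1/p}$, and here the exponent does tend to zero as $p$ grows.

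**Remark 6.5.** Every nonempty compact set $K\subset\mathbb R^d$ is the support of a probability measure. For i.i.d. samples $P_l$ of size $l$ from it, $\mathbb E\,T(\beta_k(P_l))$ tends to $T(\beta_k(K))$, by [KLL19, Theorem 3.1] and dominated convergence. So for $1\le k\le d-1$, small $\delta$ and any 1-Lipschitz $T$, there are two distributions in the unit ball whose supports have barcodes at distance at least $\delta$, while their expected transforms differ in the limit by at most
$$C\sqrt{\kappa(V)}\ \delta^{(2d+2)/(d+2)}\log^2(1/\delta).$$

## 7. Counting coordinates

Let $m(\mathcal F,\delta)$ be the least dimension of a normed space $V\neq0$ with $D(\mathcal F,\delta;V)\le2$.

**Corollary 7.1.** *With $\nu=\min(N,\delta^{-2})$ we have*
$$\frac{c\,\nu}{\log^4\nu}\le\log\big(2\,m(\mathcal B_N[0,1],\delta)\big)\le C\nu\log(N/\delta).$$
*With $1\le k\le d-1$ and $\nu=\delta^{-2d/(d+2)}$ we have*
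$$\frac{c\,\nu}{\log^4(1/\delta)}\le\log\big(2\,m(\mathcal K_k,\delta)\big)\le C\nu\log^2(1/\delta).$$

*Proof.* The lower bounds follow from Theorems 4.1 and 6.1 and Example 2.2(1).

For the upper bounds, consider any $(\nu',N')$-sparse family. Delete the bars of length at most $\delta/100$, and round the remaining endpoints down to multiples of $\delta/16$. The result uses at most $C\nu'$ of the $C\delta^{-2}$ grid points, with multiplicities at most $N'$. Choosing one member of the family for each possible result gives a $\delta/8$-net of cardinality at most $(N'/\delta)^{C\nu'}$. The distances to the points of this net, with the maximum norm, achieve loss at most $4/3$. It remains to insert the sparseness parameters found in Sections 5 and 6. ∎

For the maximum norm we can determine the trade-off between the loss and the number of coordinates.

**Theorem 7.2.** *Let $N\ge\delta^{-3}$. Then*
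$$\frac{c\,\delta^{-2}}{\log(2m)}\le D(\mathcal B_N[0,1],\delta;\ell_\infty^m)\le C\Big(1+\frac{\delta^{-2}\log N}{\log m}\Big).$$
*The lower bound holds for all $m\ge1$, and the upper bound for $m\ge N^C$.*

The lower bound rests on a scalar inequality. Its use of powers follows the idea of Matoušek's extrapolation [Mat97].

**Lemma 7.3.** *Suppose that $f:\mathbb T\to\mathbb R$ satisfies $|f(x+v)-f(x)|\le\|v\|_{(1)}$ for all $x$ and $v$. Then $\|\tau f-f\|_p\le5p/n$ for all $p\ge2$.*

*Proof.* By convolution we may assume that $f$ is smooth. Let $h=\tau f-f$, and let $\partial_i$ be the derivative along $w_i$. Every sum $\sum\pm w_i$ has maximum norm at most 2, so $\sum_i|\partial_if|\le2$ and $\sum_i|\partial_ih|\le4$.

Fix $x$ and $i$, and let $\mu$ be the minimum of $|h|$ on the segment $x+uw_i$, $0\le u\le1$. With all integrals taken over this segment, we have $h(x)=\int\partial_if\,du$, and so
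$$|h(x)|^p-\mu^p\le p\int|h|^{p-1}|\partial_ih|\,du,\qquad \mu^p\le\mu^{p-1}|h(x)|\le\int|h|^{p-1}|\partial_if|\,du .$$
We add these inequalities, integrate over $x$, and sum over $i$. By translation invariance and Hölder's inequality,
$$n\|h\|_p^p\le(4p+2)\int_{\mathbb T}|h|^{p-1}\le5p\,\|h\|_p^{p-1}.\qquad ∎$$

*Proof of Theorem 7.2.* Let $n$ be the largest power of two below $c_0\delta^{-2}$; again we may assume $n\ge8$. Proposition 3.1 with $\gamma=1$ gives barcodes in $\mathcal B_N[0,1]$. Let $T_1,\dots,T_m$ be 1-Lipschitz, and apply Lemma 7.3 to $f_j=T_j\circ b/(4\delta)$ with $p=2+\log m$. At some point $x$ we have $\sum_j|\tau f_j(x)-f_j(x)|^p\le m(5p/n)^p$. At this point
$$\max_j|T_j(b(x+w))-T_j(b(x))|\le20\,\delta\, m^{1/p}p/n\le C\delta^3\log(2m),$$
which proves the lower bound.

For the upper bound we adapt the random subsets of [Mat96]. Rounding endpoints shows that, for $\varepsilon\le1$, the family $\mathcal B_N[0,1]$ has an $\varepsilon$-net with at most $\exp(C\varepsilon^{-2}\log N)$ elements. Let $Z$ be such a $\delta/8$-net, and put $M=|Z|$ and $q=\lceil2\log M/\log m\rceil$. Choose $l$ uniformly in $\{1,\dots,\lceil\log_2M\rceil+1\}$, and form $S\subset Z$ by keeping each element independently with probability $2^{-l}$. Put $f=\min(\delta,d_\infty(\cdot,S))$.

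Let $a,b\in\mathcal B_N[0,1]$ with $d_\infty(a,b)\ge3\delta/4$. For $0\le j\le q$, let $Z_j$ consist of the points of $Z$ within distance $(1+j/q)\delta/8$ of $a$ if $j$ is even, and of $b$ if $j$ is odd. These sets are nonempty, and consecutive ones are disjoint. Some $j<q$ satisfies $|Z_{j+1}|\le M^{1/q}|Z_j|\le\sqrt m\,|Z_j|$.

For the value of $l$ with $2|Z_{j+1}|\le2^l<4|Z_{j+1}|$, the set $S$ misses $Z_{j+1}$ and meets $Z_j$ with probability at least $1/(16\sqrt m)$. Hence $|f(a)-f(b)|\ge\delta/(8q)$ with probability at least $c/(\sqrt m\log M)$.

Take $m$ independent copies of $f$. They all fail on a given pair with probability at most $\exp(-c\sqrt m/\log M)$. Both $q$ and $\log M$ are at most $CN$, so there is a $\delta/(32q)$-net with at most $\exp(CN^3)$ elements. For $m\ge N^C$, a union bound gives $m$ functions that succeed on all pairs of this net at distance at least $3\delta/4$. They separate any two members of the family at distance at least $\delta$ by at least $\delta/(16q)$. ∎

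## 8. Discussion

Our answer to the opening question covers the Banach lattices and Schatten classes of type 2, all other uniformly curved spaces, and all normed spaces of dimension $\exp(N^{o(1)})$. It does not cover every space of type 2. James [Jam78] constructed nonreflexive ones, which are not uniformly curved, and we do not know whether the exponent $1/2$ persists for them.

The upper bounds concern one resolution at a time, and we have not shown that $1+\sqrt{N/p}$ is also the order of the bi-Lipschitz distortion. The correct powers of the logarithms remain open, as does the trade-off in Theorem 7.2 for fewer than $\delta^{-3}$ bars.
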